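# Edgeworth Expansions with a Large-Entry Term for High-Dimensional Sphericity and Identity Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Zhou, Pan and Shen (2021) gave normal null limits for sphericity and identity statistics built from four spectral moments. We keep their assumptions: i.i.d. standardized entries with a finite fourth moment, and a ratio $p/n$ with a positive finite limit. After correcting the centring constants, we expand the null distribution functions into a normal law shifted by an explicit sum over the entries, plus an explicit term of order $1/n$. Uniformly for $x\le\log n$, the error is $O(n^{-1+\eta})$ for every $\eta>0$. It is $o(1/n)$ as soon as some moment of order greater than four is finite. The entries may be discrete. It follows that the error of the normal approximation is $O(1/n)$ if and only if the sixth moment is finite, and is never $o(1/n)$. The expansion also holds for a class of trace polynomials of any fixed degree.

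**Keywords:** Sphericity test; Identity test; Edgeworth expansion; Rate of convergence; Heavy tails.

## 1. Introduction

Covariance tests for high-dimensional data are usually calibrated by a central limit theorem (CLT). Their actual size therefore depends on the error in that theorem, and on how the error reacts to the tails of the data.

Let $X_1,\dots,X_n$ be i.i.d. centred vectors in $\mathbb R^p$ with covariance matrix $\Sigma$. We consider the null hypotheses of sphericity and identity,
$$H_{0a}:\ \Sigma\text{ is a positive multiple of }I_p,\qquad H_{0b}:\ \Sigma=I_p .$$

Ledoit and Wolf (2002) studied the test of John (1971) when $p$ grows with $n$. Srivastava (2005), Fisher et al. (2010) and Fisher (2012) used estimators of $\operatorname{tr}\Sigma^k/p$ that are unbiased for normal data. The CLT for linear spectral statistics (Bai and Silverstein, 2004; Pan and Zhou, 2008) led to versions for non-normal data in Wang and Yao (2013) and Tian et al. (2015). Yuan et al. (2021) introduced two further statistics aimed at spiked alternatives. Their Theorems 3.1 and 3.2 state normal null limits under a finite fourth moment, without a rate.

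Quantitative results need stronger assumptions. Chatterjee (2009) obtained total variation bounds for entries that are smooth functions of normal variables. Bao and He (2023) found nearly optimal rates for Wigner matrices with all moments finite. For sample covariance matrices with general entries, the best Kolmogorov bound we know is $O(n^{-1/2+\eta})$, due to Cui et al. (2025). It allows general $\Sigma$ and analytic test functions, and assumes ten moments and zero excess kurtosis.

We work under the null hypotheses and identify the error itself. It has two sources: an Edgeworth term of order $1/n$, and entries of size about $\sqrt n$. Once the second source is kept explicitly, any moment above the fourth gives accuracy $o(1/n)$, with no Cramér condition. We also obtain necessary and sufficient conditions for each rate $n^{-\beta}$, $0<\beta\le1$, in the normal approximation.

Several ideas come from earlier work.

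- The leading-term description of rates follows the theory for independent sums (Ibragimov, 1966; Hall, 1982).
- The effect of large entries on eigenvalues is familiar from Auffinger et al. (2009).
- Our basis of traces is a finite-$n$ version of the one that diagonalizes Wishart fluctuations (Kusalik et al., 2007).
- We count walks as in Anderson and Zeitouni (2006), and use cumulants of growing order as do Bao and Munoz George (2026).
- High frequencies are treated by Weyl differencing, as in Götze (1979) and Berkowitz (2018).

Section 2 gives the general expansion and Section 3 applies it to the tests. Section 4 compares it with published simulations, and Section 5 concludes. The proofs are in the appendices.

## 2. Moment estimators and their second-order behaviour

**Assumption 1.** The dimension is $p=p(n)$, and $c:=p/n$ has a limit in $(0,\infty)$.

**Assumption 2.** $X_j=\Sigma^{1/2}(w_{1j},\dots,w_{pj})'$, where the $w_{ij}$ are independent copies of a real variable $w$ with a fixed law $\nu$, and $Ew=0$, $Ew^2=1$, $Ew^4<\infty$.

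Throughout, $c$ is the finite ratio $p/n$. Put $\mu_k=Ew^k$, $\Delta=\mu_4-3$, $u_{ij}=w_{ij}/\sqrt n$, and
$$\varepsilon_n=E\big[w^4\min(1,|w|/\sqrt n)\big].$$
Then $\varepsilon_n\to0$ and $n^{-1/2}=O(\varepsilon_n)$. If $E|w|^{4+\kappa}<\infty$ with $0<\kappa\le1$, then $\varepsilon_n=O(n^{-\kappa/2})$.

Let $S=n^{-1}\sum_jX_jX_j'$ and $s_k=\operatorname{tr}S^k$. The following estimators are unbiased for $\operatorname{tr}\Sigma^k/p$ under normality (Srivastava, 2005; Fisher et al., 2010; Fisher, 2012):
$$p\hat\alpha_1=s_1,\qquad p\hat\alpha_2=\tau_2\Big(s_2-\frac{s_1^2}n\Big),\qquad p\hat\alpha_3=\tau_3\Big(s_3-\frac{3s_1s_2}n+\frac{2s_1^3}{n^2}\Big),$$
$$p\hat\alpha_4=\tau_4\Big(s_4-\frac{4s_1s_3}n-\frac{(2n^2+3n-6)s_2^2-(10n+12)s_1^2s_2+(5+6/n)s_1^4}{n(n^2+n+2)}\Big).$$
Here
$$\tau_2=\frac{n^2}{(n-1)(n+2)},\qquad \tau_3=\frac{n^2\tau_2}{(n-2)(n+4)},\qquad \tau_4=\frac{n(n^2+n+2)\tau_3}{(n+1)(n-3)(n+6)}.$$

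For the rest of this section $\Sigma=I_p$. Let $\beta_k$ be the $k$th Marčenko–Pastur moment with ratio $c$, and put $Y_k=s_k-p\beta_k$.

For a polynomial $A$ in the entries, let ${:}A{:}$ be obtained by replacing each power $w_{ij}^m$ with the monic Hermite polynomial $H_m(w_{ij})$. Define
$$Z_k={:}s_k{:},\qquad \theta_k=p\sum_{j=0}^k\binom kj(-1)^{k-j}\hat\alpha_j\quad(k\le4,\ \hat\alpha_0=1).$$
Give $Y_k$ and $Z_k$ weight $k$. A polynomial in $Y_1,Y_2,\dots$ is *tame* if its weight and coefficients stay bounded as $n\to\infty$. We write $O_*(n^{-j})$ for $n^{-j}$ times a tame polynomial.

**Lemma 2.1.** *Let Assumption 1 hold.*

*(i) $Z_k-Y_k$ is tame and has weight less than $k$. Up to $O_*(n^{-1})$, it is affine in $Y_1,\dots,Y_{k-1}$, with coefficients that are polynomials in $c$.*

*(ii) $\theta_1=Z_1$ and, up to $O_*(n^{-2})$,*
$$\begin{aligned}\theta_2&=Z_2-n^{-1}(Z_2+Z_1^2-2c),\\ \theta_3&=Z_3-n^{-1}(3Z_3+3Z_1Z_2),\\ \theta_4&=Z_4-n^{-1}(6Z_4+4Z_1Z_3+2Z_2^2-8c^2).\end{aligned}$$

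The change of variables in (i) is triangular. Tame polynomials can therefore also be written in the $Z_k$, with bounded coefficients and the same weight.

Fix $K\ge2$ and consider
$$F=\sum_{k=2}^Ka_kZ_k-a_2c\Delta+\frac1n\,q(Z_1,\dots,Z_K),\tag{1}$$
where $\sum_k2kc^ka_k^2=1$, $\liminf a_K>0$, and $q$ has bounded weight and coefficients. The coefficients may depend on $n$. Set $a_k=0$ for $k=1$ and for $k>K$. The absence of $Z_1$ from the linear part is a restriction, and both test statistics satisfy it.

The large entries act through
$$\psi(u)=\sum_ka_ku^{2k},\qquad J=\sum_{i,j}\psi(u_{ij})-a_2c\mu_4 .$$
For the term of order $1/n$, let $h_j=(1+c)c^{j/2-1}$ for even $j$ and $h_j=2c^{(j-1)/2}$ for odd $j$. Put
$$\begin{aligned}
b_1&=-15c(1+\Delta)a_3+3c(1+c)\Delta^2a_4,\\
b_2&=(1+c)\sum_kk^2(k-1+2\Delta)c^{k-1}a_k^2+2c(1+c)\Delta^2a_2^2\\
&\quad+4\Delta\sum_kkc^ka_k\big\{2(k+1)a_{k+1}+(k+2)(1+c)a_{k+2}\big\},\\
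b_3&=\sum_{|k-l|\le m\le k+l}4klm\,h_{k+l+m}\,a_ka_la_m,
\end{aligned}$$
where the last sum is over ordered triples.

Let $\xi\in\mathbb R^K$ be normal with mean $(0,c\Delta,0,\dots,0)'$ and diagonal covariance $\Omega$, where $\Omega_{11}=c(2+\Delta)$ and $\Omega_{kk}=2kc^k$ for $k\ge2$. With $a=(a_1,\dots,a_K)'$, define the polynomial
$$B(z)=b_1z+\tfrac12b_2z^2+\tfrac16b_3z^3+z\,Eq(\xi+z\Omega a).\tag{2}$$
Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold with $\Sigma=I_p$, and let $F$ be as in (1) with $q$ of weight at most $K$. For every $\eta>0$, uniformly in $x\le\log n$,*
$$P(F\le x)=E\,\Phi(x-J)+\frac1nB\Big(-\frac d{dx}\Big)\Phi(x)+O\big(n^{-1+\eta}\varepsilon_n+n^{-1-1/(2K)}\big).$$

The polynomial $B$ depends on $\nu$ only through $\Delta$. All other features of the law enter through $J$, which is a sum of independent scalars.

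## 3. Test procedures

### 3.1. The sphericity test

Let
$$\gamma_1=\frac{\hat\alpha_4}{\hat\alpha_2^2}-\frac{\hat\alpha_2}{\hat\alpha_1^2},\qquad T_1=\frac{n\gamma_1-3\Delta}{\sqrt{V_1}},\qquad V_1=8c^2+96c+36 .$$
If a denominator vanishes, $\gamma_1$ may be given any value.

**Theorem 3.1.** *Let Assumptions 1 and 2 and $H_{0a}$ hold, and put $T=T_1$, $\sigma=c\sqrt{V_1}$. For every $\eta>0$, uniformly in $x\le\log n$,*
$$P(T\le x)=E\,\Phi(x-J)-\frac{\varphi(x)}n\,Q(x)+O\big(n^{-1+\eta}\varepsilon_n+n^{-9/8}\big),\tag{3}$$
*where*
$$Q(x)=\frac{k_1}\sigma+\frac{k_2\,x}{2\sigma^2}+\frac{k_3(x^2-1)}{6\sigma^3}$$
*and*
$$\begin{aligned}
\sigma J&=\sum_{i,j}(3u_{ij}^4+4u_{ij}^6+u_{ij}^8)-3c\mu_4,\\
k_1&=-6-96c-(3+66c)\Delta+c(c-6)\Delta^2,\\
k_2&=12c(1-c)(3+24c+4c^2)+8c(9+75c+40c^2)\Delta+18c(1+c)\Delta^2,\\
k_3&=32c^2(27+486c+1008c^2+368c^3+8c^4).
\end{aligned}$$

### 3.2. The identity test

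Let
$$\gamma_2=\hat\alpha_4-2\hat\alpha_3+\hat\alpha_2,\qquad T_2=\frac{n\gamma_2-\Delta}{\sqrt{V_2}},\qquad V_2=8c^2+24c+4 .$$

**Theorem 3.2.** *Under Assumptions 1 and 2 and $H_{0b}$, expansion (3) holds uniformly in $x\le\log n$ for $T=T_2$, with $\sigma=c\sqrt{V_2}$ and*
$$\begin{aligned}
\sigma J&=\sum_{i,j}(u_{ij}^4+2u_{ij}^6+u_{ij}^8)-c\mu_4,\\
k_1&=c\{-30-32\Delta+(c+3)\Delta^2\},\\
k_2&=4c(1-c)(1+18c+12c^2)+8c(1+26c+37c^2+4c^3)\Delta+2c(1+c)\Delta^2,\\
k_3&=32c^2(1+52c+219c^2+146c^3+8c^4).
\end{aligned}$$

**Remark 3.1.** Yuan et al. (2021) centre $n\gamma_1$ and $n\gamma_2$ at $(c+3)\Delta$ and $(c+1)\Delta$. Both constants contain a spurious $c\Delta$. The quantity $I_2(f_4)$ in their Appendix B is the coefficient of $z^2$ in $(1+\sqrt cz)^4(1+\sqrt c/z)^4$. This equals $6c+16c^2+6c^3$, whereas they use $17c^2$ for the middle term. With their centring, the statistics are asymptotically $N(-c\Delta/\sqrt{V_j},1)$.

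### 3.3. The exact accuracy of the normal calibration

Let $T$ be $T_1$ or $T_2$, and put
$$d_n=\sup_{x\in\mathbb R}|P(T\le x)-\Phi(x)|,\qquad\delta_n=E\big[w^4\min(1,w^2/n)\big].$$

**Theorem 3.3.** *Let Assumptions 1 and 2 and the relevant null hypothesis hold.*

*(i) If $\mu_6<\infty$, then uniformly in $x\in\mathbb R$,*
$$P(T\le x)=\Phi(x)-n^{-1}\varphi(x)Q^*(x)+o(n^{-1}),$$
*where $Q^*=Q+4c\mu_6/\sigma$ for $T_1$ and $Q^*=Q+2c\mu_6/\sigma$ for $T_2$. Moreover, $nd_n$ has a positive limit.*

*(ii) For every $\nu$ there is a constant $C$ such that, for large $n$,*
$$C^{-1}\delta_n\le d_n+d_{2n}\le C\delta_n .$$
*Hence $d_n=O(1/n)$ if and only if $\mu_6<\infty$. For $0<\beta<1$, $d_n=O(n^{-\beta})$ if and only if $P(|w|>y)=O(y^{-4-2\beta})$ as $y\to\infty$.*

Let $z_\alpha=\Phi^{-1}(1-\alpha)$. By (i), if $\mu_4$ and $\mu_6<\infty$ are known, the test that rejects when $T>z_\alpha+Q^*(z_\alpha)/n$ has size $\alpha+o(1/n)$.

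## 4. Comparison with published simulations

We ran no new simulations. The table compares the size given by Theorem 3.3(i) with Table 1 of Yuan et al. (2021), for normal data, $n=120$ and $\alpha=0.05$. The Monte Carlo standard error is about $0.002$.

| | $c=1$ | $c=2$ | $c=5$ | $c=10$ |
|---|---|---|---|---|
| $T_1$, expansion | 0.0559 | 0.0544 | 0.0531 | 0.0522 |
| $T_1$, simulated | 0.0526 | 0.0538 | 0.0498 | 0.0494 |
| $T_2$, expansion | 0.0654 | 0.0601 | 0.0550 | 0.0524 |
| $T_2$, simulated | 0.0565 | 0.0556 | 0.0533 | 0.0518 |

The expansion reproduces the downward trend in $c$. At this sample size it overshoots, most visibly for $T_2$ at $c=1$.

The non-normal simulations show the effect described in Remark 3.1. At $c=10$ and $n=120$, the reported sizes of the sphericity test are $0.0326$ for $\Delta=1.5$ and $0.0759$ for $\Delta=-1.2$. The limiting sizes under the original centring are $0.023$ and $0.087$.

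## 5. Concluding remarks

With any moment above the fourth, the null distributions of both statistics are determined to $o(1/n)$, for $x\le\log n$, by the kurtosis and one sum of independent variables. With exactly four moments, our remainder is negligible relative to $\delta_n$, but we do not prove that it is $o(1/n)$. We have assumed a known mean and used the true $\Delta$ in the centring. Expansions with estimated parameters, or under alternatives, are not treated here.

## Appendix A. Preliminary estimates

Since $\gamma_1$ is scale invariant, we take $\Sigma=I_p$ in all proofs. Thus $S=UU'$ with $U=(u_{ij})$.

Let $\Lambda=n^\omega$, where $\omega>0$ is small and fixed. Exponents in $\Lambda^C$ depend only on $K$ and the weight of $q$, and never on $\omega$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. After truncation, all our variables are bounded by powers of $n$, so such complements can be ignored in expectations.

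Let $\zeta$ be the vector with components
$$(S^l)_{11}-\beta_l,\quad ((U'U)^l)_{11}-c\beta_l\quad(1\le l<K),\qquad (S^lU)_{11}\quad(0\le l<K).$$

**Lemma A.1.** *Suppose that the entries of $U$ are i.i.d. copies of $u$, with $u^2\le\Lambda$ and*
$$|Eu|+|Eu^2-1/n|+Eu^4=O(n^{-2}).$$
*Then w.o.p. $\|U\|\le\Lambda$ and $|Y_k|\le\Lambda^{2k}$ for $k\le K$. Also $E|\zeta|^2=O(\Lambda^C/n)$.*

*Proof.* We have $\|EU\|=O(1/n)$. The matrix Bernstein inequality (Tropp, 2012) gives
$$P(\|U-EU\|>y)\le(n+p)\exp\{-y^2/(C+C\sqrt\Lambda\,y)\},$$
which proves the norm bound.

The trace $s_k$ is a sum over closed walks $(i_1,j_1,\dots,i_k,j_k)$ in the complete bipartite graph of rows and columns. Expand a joint cumulant of $s_{k_1},\dots,s_{k_r}$ accordingly, and put $m=\sum k_i$. Only tuples of walks connected through shared edges contribute. An edge used $l$ times gives a factor $O(\Lambda^{l/2}/n)$, and a factor $O(\Lambda^{l/2}/n^2)$ if $l\ge4$.

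A shape with $v$ vertices has $O(n^v)$ labellings. It therefore contributes $O(\Lambda^m)$ unless it is a tree with no edge used four or more times. A closed walk uses each edge of a tree an even number of times. The exceptional shapes thus have $r=1$ and every edge doubled, and they contribute $p\beta_{k_1}+O(1)$. Hence every fixed $L^r$ norm of $Y_k$ is $O(\Lambda^k)$, and Markov's inequality bounds $Y_k$.

Fixing the starting vertex removes a factor $n$ from this count. The diagonal components of $\zeta$ therefore have variance $O(\Lambda^C/n)$. By exchangeability, their means are $EY_l/p$ and $EY_l/n$. Finally,
$$E(S^lU)_{11}^2=E\|S^lU\|_{HS}^2/(np)=O(\Lambda^C/n).\qquad\square$$

The hypotheses hold if $w/\sqrt n$ is conditioned on $w^2\le n\Lambda$, and also if it is set to zero outside that event. For untruncated normal entries, the same count shows that $Y_k$ is bounded, and $\zeta\to0$, in every $L^r$.

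## Appendix B. Proof of Lemma 2.1

Let $\nabla$ be the gradient in the $w_{ij}$, and let $N=w\cdot\nabla-\nabla^2$. A Hermite product of degree $m$ is an eigenfunction of $N$ with eigenvalue $m$. Put
$$\Pi_k=\prod_{j=0}^{k-1}\frac{N-2j}{2k-2j}.$$
If $A$ is an even polynomial of degree $2k$ with top homogeneous part $A^{\rm top}$, then $\Pi_kA={:}A^{\rm top}{:}$.

Differentiation gives $\nabla^2s_1=2p$ and
$$\nabla s_a\cdot\nabla s_b=\frac{4ab}ns_{a+b-1},\qquad \nabla^2s_k=\frac{2k}n\Big\{(n+p+k-1)s_{k-1}+\sum_{a=1}^{k-2}s_as_{k-1-a}\Big\}\quad(k\ge2).$$
Substitute $s_k=p\beta_k+Y_k$ in $NY_k=2ks_k-\nabla^2s_k$. The terms of order $n$ cancel by the recursion
$$\beta_k=(1+c)\beta_{k-1}+c\sum_{a=1}^{k-2}\beta_a\beta_{k-1-a}.$$
So $NY_k-2kY_k$ has weight less than $k$ and is affine up to $O_*(n^{-1})$. Also, $\nabla Y_a\cdot\nabla Y_b$ is constant up to $O_*(n^{-1})$.

By the product rule, $N$ preserves tameness. It acts on a monomial of weight $k$ as multiplication by $2k$, plus terms of lower weight. Since $Z_k=\Pi_kY_k$, part (i) follows. Applying $\Pi$ to $Y_{k_1}\cdots Y_{k_r}$ shows that every ${:}s_{k_1}\cdots s_{k_r}{:}$ is tame.

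Next,
$$N(Z_aZ_b)=2(a+b)Z_aZ_b-2\nabla Z_a\cdot\nabla Z_b .$$
There is therefore a constant $e_{ab}$, polynomial in $c$, with $(N-2a-2b)(Z_aZ_b-e_{ab})=O_*(n^{-1})$. As $\Pi_{a+b}-1$ is divisible by $N-2a-2b$,
$${:}s_as_b{:}=Z_aZ_b-e_{ab}+O_*(n^{-1}).\tag{B1}$$
Take expectations for normal entries. Orthogonality gives $e_{ab}=0$ for $a\ne b$. The variances counted in C.1 give $e_{11}=2c$ and $e_{22}=4c^2$.

Regard $A_k=p\hat\alpha_k$ as a polynomial in the data. For normal data with covariance $\Sigma+yI$, its mean is $\operatorname{tr}(\Sigma+yI)^k$. Differentiating at $y=0$ gives $E_\Sigma(\nabla^2A_k-2kA_{k-1})=0$ for every positive definite $\Sigma$. Since $S$ is complete in this exponential family, $\nabla^2A_k=2kA_{k-1}$. Therefore
$${:}A_k{:}=e^{-\nabla^2/2}A_k=\theta_k .$$
Part (ii) now follows from the formulas for $\hat\alpha_k$, from (B1), and from $\tau_k=1-\binom k2/n+O(n^{-2})$. $\square$

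## Appendix C. Proof of Theorem 2.2

Let $\mathcal E=\{\max u_{ij}^2\le\Lambda\}$. We first prove a truncated statement in which $q$ may have any bounded weight.

**Proposition C.** *Under Assumptions 1 and 2, for $F$ as in (1) and sufficiently small $\omega$, uniformly in $x\in\mathbb R$,*
$$P(F\le x,\mathcal E)=E[\Phi(x-J);\mathcal E]+\frac1nB\Big(-\frac d{dx}\Big)\Phi(x)+O\Big(\frac{\Lambda^C\varepsilon_n}n+n^{-1-1/(2K)}\Big).$$

By the theorem of Richter (1957), finitely many moments of a law can be matched by a finitely supported law. Choose a finitely supported $\nu_0$ with the same first four moments as $\nu$, and let $\mu_6^0$ be its sixth moment. For $0\le s\le1$, let $E_s$ refer to entries with law $\nu_s=(1-s)\nu_0+s\nu$. Put
$$f_s(t)=E_s[e^{itF};\mathcal E],\qquad g_s(t)=E_s[e^{itJ};\mathcal E].$$

### C.1. Bounded entries

Under $\nu_0$, the event $\mathcal E$ is certain for large $n$. We show that, for $|t|\le\log n$,
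$$f_0(t)=e^{-t^2/2}\Big\{1+\frac{B(it)+it\,a_3c\mu_6^0}n\Big\}+O(n^{-3/2}).\tag{C1}$$

Expand $\operatorname{cum}(Z_{k_1},\dots,Z_{k_r})$ over tuples of closed walks. Let $m=\sum k_i$, and let $m_e$ be the total multiplicity of the edge $e$. A contributing tuple is connected through shared edges. Since $EH_1(w)=EH_2(w)=0$, every $m_e\ge2$, and an edge with $m_e=2$ is used once by each of two walks. Such an edge lies on a cycle.

Let $\gamma$ be the cycle rank of the union graph, and put $\chi=\frac12\sum_e(m_e-2)$. The graph has $m+1-\gamma-\chi$ vertices, so its shape contributes $O(n^{1-\gamma-\chi})$.

Edges of odd total multiplicity form a bipartite subgraph with even degrees. If there are any, then $\gamma\ge1$ and $\chi\ge2$. The shapes with $\gamma+\chi\le2$ are therefore the following.

1. One edge of multiplicity 4 or 6, or two adjacent edges of multiplicity 4 each.
2. A cycle traversed by two walks.
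3. Such a cycle, with either two more traversals of one of its edges or a pendant edge of multiplicity 4.
4. Two cycles with one common vertex. Either two walks cover both cycles, or one walk covers both and two others cover one each.
5. Three internally disjoint paths with common endpoints. Three walks traverse the three resulting cycles.

All of these have $r\le3$, and those of order one have $r\le2$. The latter give the mean and covariance of $\xi$. We now count the terms of order $1/n$ when all $k_i\ge2$. Errors are $O(n^{-2})$.

*Means.* Only type 1 contributes. There are asymptotically $np(n+p)/2$ pairs of adjacent edges, each carrying six walks. Hence
$$EZ_2=c\Delta,\qquad EZ_3=\frac{c(\mu_6^0-15-15\Delta)}n,\qquad EZ_4=\frac{3c(1+c)\Delta^2}n,$$
and the higher means are negligible.

*Variances.* There are $(p)_k(n)_k/(2k)$ cycles of length $2k$, where $(p)_k$ is the falling factorial. Each carries $2k$ walks. They contribute
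$$2kc^k-k^2(k-1)c^{k-1}(1+c)/n$$
to $\operatorname{Var}Z_k$.

The remaining variance terms consist of two loops of half-lengths $l$ and $k-l$ with a common vertex. Here a loop of half-length 1 means a doubled edge. Let $o_1=1$ and $o_l=2$ for $l\ge2$ count orientations. There are asymptotically $(np)^{k-1}(n+p)/(o_lo_{k-l})$ ordered pairs of loops, each carrying $ko_lo_{k-l}$ walks. Since $\operatorname{Var}H_2(w)=2+\Delta$, they contribute
$$\frac{k^2c^{k-1}(1+c)}{2n}\sum_{l=1}^{k-1}v_lv_{k-l},\qquad v_1=2+\Delta,\quad v_l=2\ \ (l\ge2).$$

*Covariances.* A $2k$-cycle has $2k$ edges that can be tripled. Each choice carries $2(k+1)$ walks, and $E[wH_3(w)]=\Delta$. A pendant quadruple edge can be attached in asymptotically $k(n+p)$ ways. Each choice carries $2(k+2)$ walks, and $EH_4(w)=\Delta$. Thus
$$\operatorname{Cov}(Z_k,Z_{k+1})=\frac{4k(k+1)c^k\Delta}n,\qquad \operatorname{Cov}(Z_k,Z_{k+2})=\frac{2k(k+2)c^k(1+c)\Delta}n .$$
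The other covariances are negligible.

*Third cumulants.* Type 3 with $r=3$ requires a walk of length 2, so it does not occur. In type 5 the paths have lengths $m-2k_i>0$. The number of labelled configurations is asymptotically $(np)^{(m-1)/2}$ for odd $m$ and $(np)^{m/2-1}(n+p)/2$ for even $m$. Each carries $8k_1k_2k_3$ triples of walks. Hence
$$\operatorname{cum}(Z_{k_1},Z_{k_2},Z_{k_3})=4k_1k_2k_3h_m/n .$$
If one index is the sum of the other two, type 4 gives the same formula. Indeed, it has asymptotically $(np)^{m/2-1}(n+p)/4$ configurations, each carrying $16k_1k_2k_3$ triples.

The first three cumulants of $a\cdot Z-a_2c\Delta$ are therefore
$$(b_1+a_3c\mu_6^0)/n,\qquad 1+b_2/n,\qquad b_3/n,\tag{C2}$$
up to $O(n^{-2})$.

*Higher cumulants.* At most $6\chi$ walks meet an edge with $m_e\ge3$. Each other walk contains a cycle and shares edges with at most $2K$ walks. Choosing edge-disjoint cycles greedily gives $\gamma\ge(r-6\chi)/(2K+1)$, so $\gamma+\chi\ge r/(2K+2)$. There are at most $(2m)^{2m}$ shapes, and the entries are bounded. For $r\ge4$ and all $1\le k_i\le K$, it follows that
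$$|\operatorname{cum}(Z_{k_1},\dots,Z_{k_r})|\le(Cr)^{Cr}n^{-\max\{2,\ r/(2K+2)-1\}}.\tag{C3}$$

Let $|y|=O(\log n)$, $M=2\lceil\log^3n\rceil$, and $G(z)=\sum_{r\le M}\operatorname{cum}_r(y\cdot Z)z^r/r!$. On $|z|\le2$, the terms with $r\ge4$ sum to $O(n^{-2}\log^Cn)$ by (C3), and $|G|\le C\log^2n$.

By Cauchy's estimate, the $r$th Taylor coefficient of $e^G$ is at most $2^{-r}e^{C\log^2n}$ in modulus. For $r\le M$, this coefficient equals $E(y\cdot Z)^r/r!$. Since $M$ is even, Taylor's formula gives
$$|Ee^{iy\cdot Z}-e^{G(i)}|\le3\cdot2^{-M}e^{C\log^2n}.\tag{C4}$$

In particular, $Ee^{iy\cdot Z}-Ee^{iy\cdot\xi}=O(n^{-1}\log^Cn)$. Each fixed derivative of this difference is bounded, because the moments of $Z$ are bounded. On unit balls we have the interpolation inequality $\|h\|_{C^j}\le C\|h\|_\infty^{1-j/l}\|h\|_{C^l}^{j/l}$. Taking $l$ large shows that each fixed derivative is $O(n^{-2/3})$. Consequently,
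$$E\big[q(Z)e^{it(a\cdot Z-a_2c\Delta)}\big]=e^{-t^2/2}Eq(\xi+it\Omega a)+O(n^{-2/3}).$$
Expanding $e^{itq/n}$ to first order and using (C2) and (C4) proves (C1).

### C.2. From bounded entries to four moments

Let $|t|\le\log n$. First let the entries have law $\nu_s$ conditioned on $w^2\le n\Lambda$. Lemma A.1 then applies uniformly in $s$. Write $F(u)$ and $\zeta(u)$ for the values obtained when $u_{11}$ is replaced by $u$.

Expanding the trace shows that $s_k(u)-s_k(0)$ is a fixed polynomial in $u$, $c$ and $\zeta(0)$. By Lemma 2.1(i), $Z_k(u)-Z_k(0)$ is such a polynomial, plus $n^{-1}$ times a polynomial in $u$, $\zeta(0)$ and $Y(0)$ with bounded coefficients.

The value of the first polynomial at $\zeta(0)=0$ does not depend on the law. We can identify it with normal entries, for which
$$E[Z_k(u)-Z_k(0)]=n^{-k}\{H_{2k}(u\sqrt n)-H_{2k}(0)\}\to u^{2k}.$$
This holds for every limiting ratio, so the value is $u^{2k}$. Therefore
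$$F(u)-F(0)=\psi(u)+\ell(u)\cdot\zeta(0)+R(u).\tag{C5}$$
Here $\ell$ is a deterministic polynomial with bounded coefficients and $\ell(0)=0$. The polynomial $R$ has coefficients that are w.o.p. $O(\Lambda^C(|\zeta(0)|^2+n^{-1}))$.

For $u^2\le\Lambda$, w.o.p.
$$\zeta(u)=\zeta(0)+u\zeta'(0)+O(\Lambda^Cu^2),\qquad |\zeta(0)|+|\zeta'(0)|=O(\Lambda^C).$$
Hence $E|\zeta(0)|^2=O(\Lambda^C/n)$. Taking $u=u_{11}$ in (C5) then gives $E|F-F(0)|=O(\Lambda^C/n)$. Since $u_{11}$ is independent of $F(0)$ and $\zeta'(0)$, and has mean $O(n^{-2})$,
$$E[e^{itF(0)}\zeta(0)]=E[e^{itF(0)}\zeta]+O(\Lambda^C/n)=E[e^{itF}\zeta]+O(\Lambda^C/n).$$

The statistic $F$ is invariant under row and column permutations. In the last expectation, the components of $\zeta$ may thus be replaced by their averages
$$Y_l/p,\qquad Y_l/n,\qquad \mathbf 1'S^lU\mathbf 1/(np).$$
Each is w.o.p. $O(\Lambda^C/n)$. So the term linear in $\zeta(0)$ contributes no more than the quadratic terms. Exponentiating (C5), we obtain
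$$\partial_u^j\big\{Ee^{itF(u)}-e^{it\psi(u)}Ee^{itF}\big\}=O(\Lambda^C/n),\qquad 0\le j\le5,\quad u^2\le\Lambda.\tag{C6}$$

Let $\rho$ be the image of $\nu-\nu_0$ under $w\mapsto w/\sqrt n$. It annihilates polynomials of degree at most four. Suppose that $h$ and its first five derivatives are bounded by $b$ on $u^2\le\Lambda$. Then $h(u)1_{\{u^2\le\Lambda\}}$ differs from the fourth Taylor polynomial of $h$ at zero by $O(b\min(|u|^5,u^4))$ on all of $\mathbb R$. Hence
$$np\int_{u^2\le\Lambda}h\,d\rho=O(b\,\varepsilon_n).\tag{C7}$$

Differentiating the product measure in $s$, and using symmetry, gives
$$\partial_sf_s=np\,\nu_s(w^2\le n\Lambda)^{np-1}\int_{u^2\le\Lambda}Ee^{itF(u)}\rho(du).$$
Here $\nu_s(w^2\le n\Lambda)=1-O(n^{-2})$. By (C6) and (C7),
$$\partial_sf_s=Af_s+O(\Lambda^C\varepsilon_n/n),\qquad A=np\int_{u^2\le\Lambda}e^{it\psi}d\rho=O(\Lambda^C\varepsilon_n).$$
Moreover,
$$\operatorname{Re}A\le np\,E_0[1-\cos t\psi(u_{11})]=O(t^2/n^2).$$
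Solving the differential equation therefore gives $f_1=e^Af_0+O(\Lambda^C\varepsilon_n/n)$.

Since $|1_{\{u^2\le\Lambda\}}e^{it\psi(u)}-1|\le C(1+|t|)u^4$, independence gives
$$g_1=e^Ag_0+O(n^{-2}\log^2n),\qquad g_0=e^{ita_3c\mu_6^0/n}+O(n^{-2}\log^2n).$$
In particular, $g_1=1+O(\Lambda^C\varepsilon_n)$. When these relations are combined with (C1), the term containing $\mu_6^0$ cancels. We get
$$f_1(t)=e^{-t^2/2}\{g_1(t)+B(it)/n\}+O(\Lambda^C\varepsilon_n/n),\qquad|t|\le\log n.\tag{C8}$$

### C.3. High frequencies

We show that
$$f_1(t)=O(n^{-3}),\qquad \log n\le|t|\le n^{1+1/(2K)}.\tag{C9}$$
Work conditionally on $\mathcal E$, so that the entries remain i.i.d. By Lemma 2.1, $F=L+\tilde q(Y)/n$, where $\tilde q$ is tame and $L-a_Ks_K$ is affine in $s_1,\dots,s_{K-1}$. Put
$$d=\Big\lfloor\frac{\min(n,p)}{2K}\Big(\frac{\log n}{|t|}\Big)^{1/K}\Big\rfloor .$$
Then $d\ge n^{1/3}$ for large $n$.

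Fix $b$ such that the restriction of $\nu$ to $[-b,b]$ is nondegenerate. Call an entry *free* if it lies in the upper left $2Kd\times2Kd$ corner and $|w_{ij}|\le b$. Let $\mathcal G$ record the positions and values of the other entries. Given $\mathcal G$, the free entries are independent and bounded. Put $\bar Y=E[Y\mid\mathcal G]$.

Resampling a free entry changes $s_k$ by
$$O\big(n^{-1/2}|(S^{k-1}U)_{ij}|+n^{-1}(1+\|U\|)^{2k}\big).$$
The squares of these bounds sum over the corner to $O(\Lambda^Cd/n)$ w.o.p.

We use the moment form of the Efron–Stein inequality (Boucheron et al., 2005). For $r\ge2$, it bounds the centred $L^r$ norm of a function of independent variables by $C_r$ times the $L^r$ norm of the root sum of squares of its resampling differences. Applied given $\mathcal G$, it yields $|Y-\bar Y|\le\Lambda^C\sqrt{d/n}$ w.o.p. Hence, w.o.p.,
$$D:=\frac tn\{\tilde q(Y)-\tilde q(\bar Y)\}=O\big(\Lambda^Cn^{-1/(4K^2)}\big).$$

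For small $\omega$, we may thus replace $e^{iD}$ by a Taylor polynomial of fixed degree, with expected error $O(n^{-3})$. That polynomial is a sum of polynomially many monomials of bounded degree in the corner entries. Their coefficients are $\mathcal G$-measurable and bounded by a power of $n$. It suffices to show that each monomial contributes less than any power of $1/n$.

Fix a monomial. Choose disjoint row sets $R_1,\dots,R_K$ and disjoint column sets $C_1,\dots,C_K$, each of size $d$, that lie in the corner and avoid its variables. Consider the $2K$ blocks $R_l\times C_l$ and $R_{l+1}\times C_l$, with indices modulo $K$. Let $\mathcal G'$ be generated by $\mathcal G$ and all entries outside these blocks. We must bound $E|E[e^{itL}\mid\mathcal G']|$.

Apply the Cauchy–Schwarz inequality once for each block. This replaces $L$ by its alternating sum over two conditionally independent copies of each block. Since $L$ has degree $2K$, only terms using each block exactly once survive. After Jensen's inequality we obtain
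$$\big(E|E[e^{itL}\mid\mathcal G']|\big)^{4^K}\le E\exp\{i\lambda\operatorname{tr}(A_1A_2\cdots A_{2K})\},\qquad\lambda=2Ka_Ktn^{-K}.$$
The $A_l$ are the differences of the copies, transposed where necessary. Unconditionally they are independent $d\times d$ matrices with i.i.d. bounded symmetric entries, whose variance is bounded below. Also $|\lambda|d^K\asymp\log n$.

Let $\Gamma=A_2\cdots A_{2K}$. For a fixed vector $v$, Bernstein's inequality gives $\|A_lv\|\asymp\sqrt d\,\|v\|$ w.o.p. Applying this successively to each column gives $\|\Gamma\|_{HS}^2\asymp d^{2K}$ w.o.p. Hoeffding's inequality for the factor $A_2$ gives $\max|\Gamma_{ij}|\le d^{K-1}\log n$ w.o.p.

On these events, $\max|\lambda\Gamma_{ij}|\to0$. The expectation over $A_1$ is then at most
$$\exp(-\lambda^2\|\Gamma\|_{HS}^2/C)\le\exp(-\log^2n/C').$$
This proves (C9).

### C.4. Inversion

We use Esseen's inequality (Petrov, 1975, Chapter V). Let $G_1$ be bounded and nondecreasing. Let $G_2$ have bounded variation, a bounded derivative, and the same limits at $\pm\infty$ as $G_1$. With hats denoting Fourier–Stieltjes transforms,
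$$\|G_1-G_2\|_\infty\le C\int_{-t_0}^{t_0}\frac{|\hat G_1(t)-\hat G_2(t)|}{|t|}dt+\frac{C\|G_2'\|_\infty}{t_0}.$$
Apply it to the two sides of Proposition C, with $t_0=n^{1+1/(2K)}$. Both have total mass $P(\mathcal E)$. For $|t|\le n^{-3}$, first moments bound the integrand by $O(\Lambda^C)$. On the remaining range use (C8), (C9) and the decay of $e^{-t^2/2}$. This proves Proposition C.

### C.5. Very large entries

Since $e^{-\psi(u)}\le1+Cu^4$, we have $(Ee^{-\psi(u_{11})})^{np-1}\le C$. Using $\Phi(y)\le Ce^y$ and a union bound, for $x\le\log n$,
$$E[\Phi(x-J);\mathcal E^c]\le Cn^3e^{-\Lambda^K/C}.\tag{C10}$$

Let $\tilde U$ be obtained by setting to zero the entries with $u_{ij}^2>\Lambda^{1/4}$. More than $r$ entries are removed with probability at most $(C\Lambda^{-1/2})^{r+1}$. This is $O(n^{-2})$ for a suitable fixed $r$. By Lemma A.1, w.o.p. $\|\tilde S\|\le\Lambda^{1/2}$ and $|\tilde Y_k|\le\Lambda^{k/2}$.

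When at most $r$ entries are removed, interlacing of singular values gives
$$\|S\|^k-(r+1)\|\tilde S\|^k\le Y_k-\tilde Y_k\le r\|S\|^k .$$
On $\mathcal E^c$ we have $\|S\|>\Lambda$. Thus on $\mathcal E^c$, outside an event of probability $O(n^{-2})$,
$$Y_k\asymp\|S\|^k\qquad(1\le k\le K).\tag{C11}$$
If $q$ has weight at most $K$, it follows that
$$F=a_KY_K+O(\|S\|^{K-1}+\|S\|^K/n)>\log n .$$
Hence $P(F\le\log n,\mathcal E^c)=O(n^{-2})$. Theorem 2.2 follows from this, (C10) and Proposition C, with $\omega$ so small that $C\omega\le\eta$. $\square$

## Appendix D. Proofs of Theorems 3.1 and 3.2

We have exactly $p\gamma_2=\theta_2+2\theta_3+\theta_4$. Given $\mathcal E$, the $\theta_k$ are w.o.p. $O(\Lambda^C)$, and Taylor's formula gives
$$p\gamma_1=3\theta_2+4\theta_3+\theta_4+n^{-1}q_1(\theta)+O(\Lambda^C/n^2),$$
where
$$c\,q_1(z)=-z_1(3z_1+18z_2+16z_3+4z_4)-z_2(9z_2+8z_3+2z_4).$$

We compute with $\sigma T$. Dividing by $\sigma$ afterwards replaces $B(z)$ by $B(z/\sigma)$. The coefficients $(a_2,a_3,a_4)$ are $(3,4,1)$ for $T_1$ and $(1,2,1)$ for $T_2$. In both cases $\sum2kc^ka_k^2=\sigma^2$.

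By Lemma 2.1(ii), up to $O_*(n^{-1})$, we have $q=q_0+q_1$ for $T_1$ and $q=q_0$ for $T_2$, where
$$q_0(z)=-a_2(z_2+z_1^2-2c)-3a_3(z_3+z_1z_2)-(6z_4+4z_1z_3+2z_2^2-8c^2).$$

Theorem 2.2 applies directly to $T_2$, which has weight 4.

For $T_1$, apply Proposition C on $\mathcal E$. The Taylor remainder is harmless because the approximating function has a bounded derivative. It remains to treat $\mathcal E^c$. We have
$$P(\max u_{ij}^2>\sqrt n)=O(\varepsilon_n/n).$$
Outside this event and the exceptional event of C.5, $\|S\|=O(\sqrt n)$. By (C11), $p(\hat\alpha_k-1)\asymp\|S\|^k$, so $1\le\hat\alpha_1,\hat\alpha_2\le C$. Therefore
$$p\gamma_1=\frac{p(\hat\alpha_4\hat\alpha_1^2-\hat\alpha_2^3)}{\hat\alpha_1^2\hat\alpha_2^2}\ge\|S\|^4/C,$$
and $T_1>\log n$. Together with (C10), this gives the expansion for $T_1$.

It remains to evaluate (2). For $T_1$,
$$\begin{aligned}
b_1&=-60c(1+\Delta)+3c(1+c)\Delta^2,\\
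b_2&=c(1+c)(36+288c+48c^2+18\Delta^2)+(72c+1032c^2+800c^3+32c^4)\Delta,\\
b_3&=32c^2(27+729c+1494c^2+404c^3+8c^4).
\end{aligned}$$
For $T_2$,
$$\begin{aligned}
b_1&=-30c(1+\Delta)+3c(1+c)\Delta^2,\\
b_2&=c(1+c)(4+72c+48c^2+2\Delta^2)+(8c+208c^2+328c^3+32c^4)\Delta,\\
b_3&=32c^2(1+52c+225c^2+146c^3+8c^4).
\end{aligned}$$
Since $\Omega a=(0,4c^2a_2,6c^3a_3,8c^4)'$,
$$\begin{aligned}
Eq_0(\xi+z\Omega a)={}&-2a_2c\Delta-2c^2\Delta^2\\&-(4a_2^2c^2+18a_3^2c^3+48c^4+16a_2c^3\Delta)z-32a_2^2c^4z^2 .
\end{aligned}$$
For $T_1$ we also need
$$\begin{aligned}
Eq_1(\xi+z\Omega a)={}&-(6+3\Delta+36c+9c\Delta^2)-(216c^2+192c^3+16c^4)\Delta z\\&-(1296c^3+2304c^4+192c^5)z^2 .
\end{aligned}$$
Adding these terms gives $B(z)=k_1z+k_2z^2/2+k_3z^3/6$ with the stated coefficients, up to a change of $O(1/n)$ in the coefficients that is absorbed in the remainder. $\square$

## Appendix E. Proof of Theorem 3.3

Return to the normalized coefficients $a_k$, and write $u=w/\sqrt n$. Define the operator
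$$\mathcal Ah(x)=np\,E\big[h(x-\psi(u)+a_2\mu_4/n^2)-h(x)\big].$$
For $h$ bounded with two bounded derivatives, Taylor's formula gives
$$\mathcal Ah(x)=np\,E\big[h(x-\psi(u))-h(x)+a_2u^4h'(x)\big]+O(n^{-2}\|h\|_{C^2}).$$
The integrand is $O(\min(u^6,u^4)\|h\|_{C^2})$, and $1/n=O(\delta_n)$. Hence $\|\mathcal Ah\|_\infty\le C\delta_n\|h\|_{C^2}$.

The operator $1+\mathcal A/(np)$ is a contraction in the supremum norm and commutes with differentiation. Its $np$th power sends $\Phi$ to $E\Phi(\cdot-J)$. Telescoping twice gives $E\Phi(\cdot-J)=\Phi+\mathcal A\Phi+O(\delta_n^2)$.

By the Cauchy–Schwarz inequality, $\varepsilon_n\le\sqrt{\mu_4\delta_n}=O(\sqrt n\,\delta_n)$. Taking $\eta<1/2$ in (3), we get, uniformly in $x\le\log n$,
$$P(T\le x)-\Phi(x)=L_n(x)-n^{-1}\varphi(x)Q(x)+o(\delta_n),\tag{E1}$$
where
$$L_n(x)=np\,E\big[\Phi(x-\psi(u))-\Phi(x)+a_2u^4\varphi(x)\big].$$
Monotonicity handles $x>\log n$, so $d_n=O(\delta_n)$. Since $\delta_{2n}\le\delta_n$, this is the upper bound in (ii).

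*Suppose that $\mu_6<\infty$.* Then $\delta_n\asymp1/n$. The integrand of $L_n$ equals $-a_3u^6\varphi(x)+O(\min(u^8,u^6))$. By dominated convergence,
$$L_n(x)=-a_3c\mu_6\varphi(x)/n+o(1/n)$$
uniformly in $x$. This proves the expansion in (i), which again extends to $x>\log n$ by monotonicity. The limit of $k_3/\sigma^3$ is positive, so $Q^*$ converges to a nonzero polynomial. Hence $nd_n$ has a positive limit, and the lower bound in (ii) holds in this case.

*Suppose that $\mu_6=\infty$.* Then $1/n=o(\delta_n)$. By (E1), $|L_n(x)|\le d_n+o(\delta_n)$ for $x=0,\pm1$. Put
$$\alpha_n=n^2E\min(u^8,1),\qquad \delta_n'=n^{-1}E[w^6;w^2\le n],\qquad \delta_n''=E[w^4;w^2>n],$$
so that $\delta_n=\delta_n'+\delta_n''$.

The function $\Phi(1)-\Phi(-1)-\Phi(1-y)+\Phi(-1-y)$ is comparable to $\min(y^2,1)$. Therefore $L_n(-1)-L_n(1)\asymp\alpha_n$. Also
$$L_n(0)=c\varphi(0)(a_2\delta_n''-a_3\delta_n')+O(\alpha_n).$$
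The ratio $\varrho=a_2/a_3$ equals $3/4$ or $1/2$, independently of $n$. We have shown that
$$\alpha_n+|\varrho\delta_n''-\delta_n'|\le Cd_n+o(\delta_n).\tag{E2}$$

Finally, $\delta_{2n}'=\delta_n'/2+O(\alpha_n)$ and $\delta_{2n}''=\delta_n''+O(\alpha_n)$. Applying (E2) at $n$ and at $2n$ bounds both $\varrho\delta_n''-\delta_n'$ and $\varrho\delta_n''-\delta_n'/2$. Hence
$$\delta_n\le C(d_n+d_{2n})+o(\delta_n),$$
which is the lower bound in (ii).

By monotone convergence, $n\delta_n\uparrow\mu_6$, which gives the first equivalence. The second follows in one direction from $\delta_n\ge n^2P(w^2>n)$, and in the other by integrating the tail bound. $\square$
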